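# Long Sequences Move the Benign Overfitting Threshold of Transformers from N·SNR² to N·SNR³

Claude

*Autonomous unpublished manuscript*

## Abstract

For a constant number $M$ of tokens, Jiang et al. (2024) showed that a two-layer Transformer passes from harmful to benign overfitting at sample size $N\asymp\mathrm{SNR}^{-2}$, where SNR is the signal-to-noise ratio. We determine how far this result extends when $M$ grows. For the same network and data model, trained by gradient descent under polynomial over-parameterization, we prove matching lower and upper bounds that place the transition at
$$N\asymp C_p^2\min\{M\cdot\mathrm{SNR}^{-2},\;M^{1/4}\cdot\mathrm{SNR}^{-5/2},\;\mathrm{SNR}^{-3}\}.$$
Here $C_p$ is the relative size of the strongest noise token. On long sequences the exponent is therefore 3 rather than 2. Attention selects the signal in every row only beyond a second threshold, whose exponent is 4. Between the two thresholds, all rows of the attention matrix but one select noise, and the network still classifies new data correctly.

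## 1 Introduction

Vision Transformers (Dosovitskiy et al., 2021) often generalize well after fitting their training data. Jiang et al. (2024) explained this *benign overfitting* in a model where each input has one signal token, one strong noise token and $M-2$ weak noise tokens. They found that the trained network generalizes when $N\cdot\mathrm{SNR}^2$ is large and fails when it is small. Convolutional networks with $\mathrm{ReLU}^q$ activation, $q>2$, need $N\cdot\mathrm{SNR}^q$ to be large (Cao et al., 2022), so this suggests an advantage for Transformers.

The analysis takes $M=\Theta(1)$, with a remark that it generalizes easily to larger $M$. Its proof of benign overfitting uses $N\cdot\mathrm{SNR}^2\ge 60M^2C_p^2$, while its proof of harmful overfitting uses $N\cdot\mathrm{SNR}^2\le4$. Since inputs often have hundreds of tokens, it matters where in this gap the transition lies.

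We locate the transition and show that $N\cdot\mathrm{SNR}^2$ is no longer the quantity that governs it. Our contributions are the following.

- **A lower bound.** Below the threshold in the abstract, the test loss never improves on that of the zero predictor. With long training or a small output layer, the test error tends to $1/2$. This can happen even when $N\cdot\mathrm{SNR}^2=N^{1/3-o(1)}$.
- **Matching upper bounds.** Above the threshold we find two benign phases. In each we determine the attention pattern and the order of the test margin.
- **A new failure mechanism.** The signal token can start with a polynomially larger value than every noise token and still lose the attention.

## 2 Related Work

**Benign overfitting in attention models.** The closest work is Jiang et al. (2024), whose model we use. Zhang et al. (2025) add label noise for two tokens, and Zhang et al. (2026) treat adversarial training. Magen et al. (2024) obtain the threshold $N\cdot\mathrm{SNR}^2\asymp1$ for attention with a single trainable query. Sakamoto and Sato (2025) study token selection with a fixed head. All these theorems assume a bounded number of tokens. Barnfield et al. (2025) consider long sequences for a different, sparse-token task, where attention outperforms linear classifiers.

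**Optimization of softmax attention.** Varre et al. (2026) show that gradient flow on a value–softmax model preserves the order of the values and selects the largest one. In our setting the logits move at different speeds, and the largest value can lose.

We borrow several ideas. Tracking scalar values and query–key products is due to Jiang et al. The variables $e^{-\text{logit}}$ appear in Varre et al., and Sakamoto and Sato linearize attention gaps with a function similar to our $\psi$. Our comparison of samples adapts the loss-ratio argument of Chatterji and Long (2021).

## 3 Problem Setup

**Notations.** Limits are taken as $d\to\infty$, with all other parameters depending on $d$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants independent of $d$. Matrix norms are operator norms.

**Definition 3.1 (Data Generation Model; Jiang et al., 2024).** Fix orthogonal vectors $\mu_+,\mu_-\in\mathbb R^d$ of common norm $\|\mu\|$. Let $\Sigma$ be the projection onto their orthogonal complement. A sample $(X,y)\sim D$ has a uniform label $y\in\{\pm1\}$ and tokens $X=(x_1,\dots,x_M)^\top$, where
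$$x_1=\mu_y,\qquad x_2\sim\mathcal N(0,C_p^2\sigma_p^2\Sigma),\qquad x_3,\dots,x_M\sim\mathcal N(0,\sigma_p^2\Sigma).$$
The noise tokens are independent of each other and of $y$. We write $\mathrm{SNR}=\|\mu\|/(\sigma_p\sqrt d)$.

**Two-layer Transformer.** Let $W_Q,W_K\in\mathbb R^{d\times d_h}$ and $W_V\in\mathbb R^{d\times d_v}$, and fix $w_O\in\mathbb R^{d_v}$. The network is
$$f(X)=\frac1M\sum_{i,j=1}^M a_{ij}\,x_j^\top W_Vw_O,\qquad (a_{ij})_{j\le M}=\mathrm{softmax}\big(x_i^\top W_QW_K^\top X^\top\big).$$
We call $i=1$ the *signal row* and the others *noise rows*. Row $i$ *selects* token $j$ if $a_{ij}=1-o(1)$.

**Training algorithm.** Let $\ell(z)=\log(1+e^{-z})$, and draw $N$ independent samples from $D$. Gradient descent with step size $\eta$ updates $W_Q,W_K,W_V$ on the loss $L_S=\frac1N\sum_n\ell(y_nf(X_n))$. The entries of $W_Q^{(0)}$ and $W_K^{(0)}$ are independent $\mathcal N(0,\sigma_h^2)$, and $W_V^{(0)}=0$.

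Let $T$ be the first step with $L_S\le\epsilon$. The test loss at step $t$ is $L_D(t)=\mathbb E\,\ell(yf(X))$, and the test error is $\mathrm{err}(t)=\mathbb P(yf(X)\le0)$.

## 4 Main Results

**Condition 4.1.** Put $P=MNC_p^2\,\mathrm{SNR}^{-2}$ and $\beta=\sigma_h^2d_h\sigma_p^2d$. Suppose that:

1. $M,\ N,\ \mathrm{SNR}^{-2}\ge\log^2d$ and $C_p\ge10$.
2. $d\ge P^{30}$ and $P^{30}\le\beta\le C_p^{-2}d_h^{1/2}\log^{-3/2}d$.
3. $\|w_O\|\le1$ and $\epsilon\le1/2$.
4. $\eta\le\big(P^4\beta\sigma_p^2d\log(1/\epsilon)\big)^{-1}$.
5. $d_h$, $\|w_O\|^{-1}$ and $\log(1/\epsilon)$ are at most a fixed power of $d$.

Item 1 allows constant $C_p$ as well as the choice $C_p=5\sqrt M$ of Jiang et al. Item 2 asks for polynomial over-parameterization, with an exponent that we have not optimized. Its upper bound on $\beta$ is their initialization scale, measured with the strongest token. Zero value initialization and small step sizes are also permitted by their conditions.

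Define the two thresholds
$$N_1=C_p^2\min\Big\{\frac M{\mathrm{SNR}^2},\frac{M^{1/4}}{\mathrm{SNR}^{5/2}},\frac1{\mathrm{SNR}^3}\Big\},\qquad N_2=C_p^2\min\Big\{\frac M{\mathrm{SNR}^2},\frac{C_p^2}{\mathrm{SNR}^4}\Big\}.$$

**Theorem 4.1 (Benign Overfitting).** Under Condition 4.1, the following hold with probability $1-d^{-\omega(1)}$.

1. Suppose $N=\omega(N_2)$. Then $T<\infty$, and at step $T$ every row of every training sample selects the signal. Moreover,
$$\mathrm{err}(T)=o(1),\qquad L_D(T)=\ell\Big(\Theta\Big(\frac{\log(1/\epsilon)}M\Big)\Big)+o(1).$$
2. Suppose $N=\omega(N_1)$ and $N=o(N_2)$. Then $T<\infty$. At step $T$, in every training sample, the signal row selects the signal and all noise rows select token 2. Moreover,
$$\mathrm{err}(T)=o(1),\qquad L_D(T)=\ell\Big(\Theta\Big(\frac{N\cdot\mathrm{SNR}^2\log(1/\epsilon)}{C_p^2M^2}\Big)\Big)+o(1).$$

In both cases $\log(1/\epsilon)\ge M^2$ suffices for $L_D(T)=o(1)$. The next theorem shows that $N_1$ cannot be lowered.

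**Theorem 4.2 (Harmful Overfitting).** Under Condition 4.1, suppose $N=o(N_1)$. With probability $1-d^{-\omega(1)}$, the following hold.

1. $T<\infty$, and at step $T$ every row of every training sample selects token 2.
2. $L_D(t)\ge\log2-o(1)$ for every $t\le T$.
3. If $\sqrt\beta\log(1/\epsilon)\ge P^2\sqrt d\,\|w_O\|$, then $\mathrm{err}(T)=\frac12+o(1)$, although $\mathrm{err}(1)=o(1)$.

The hypothesis in item 3 holds for every $\epsilon\le1/2$ when $\|w_O\|\le d^{-1/2}$. When $\|w_O\|=1$, it holds if $\beta\ge3P^4d$ or if $\log(1/\epsilon)\ge\sqrt d$.

**Comparison with other results.** For constant $C_p$ the thresholds are:

| Sequence length | Generalization ($N_1$) | All rows select the signal ($N_2$) |
|---|---|---|
| $M\le\mathrm{SNR}^{-2/3}$ | $M\cdot\mathrm{SNR}^{-2}$ | $M\cdot\mathrm{SNR}^{-2}$ |
| $\mathrm{SNR}^{-2/3}\le M\le\mathrm{SNR}^{-2}$ | $M^{1/4}\cdot\mathrm{SNR}^{-5/2}$ | $M\cdot\mathrm{SNR}^{-2}$ |
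| $M\ge\mathrm{SNR}^{-2}$ | $\mathrm{SNR}^{-3}$ | $\mathrm{SNR}^{-4}$ |

These results do not contradict the fixed-$M$ theorems of Jiang et al. They limit their extension in three ways.

First, the factor $M^2$ in their sufficient condition can be reduced to $M$. By the first row of the table, no smaller factor works for all SNR.

Second, on long sequences the exponent equals that of cubic-ReLU networks on the two-patch data of Cao et al. The advantage in the exponent is a feature of short sequences.

Third, their conditions force $\epsilon\ge1/d$. For such $\epsilon$, our theorems give test loss at least $\log2-o(1)$ in all three phases, however large $N\cdot\mathrm{SNR}^2$ is.

## 5 Proof Sketch

This section explains the exponents informally. The appendix contains the complete proofs. Write $s=\mathrm{SNR}^2$, $c=C_p^2$ and $r=Ns/c$.

### 5.1 Logits move at different speeds

Let $V_j$ be the rescaled value of token $j$, and let $\tau$ be rescaled time. Within a row, the logits approximately follow
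$$\frac{d\zeta_j}{d\tau}=m_j\,Ma_j(V_j-\bar V),\qquad \bar V=\sum_ka_kV_k.$$
While attention is uniform, $V_1\asymp r\tau$ and $V_2\asymp\tau$. In a weak noise row, $(m_1,m_2)=(s/c,1)$. In the signal row, $(m_1,m_2)\asymp(sr,s)$.

The signal value and the signal–signal logit collect gradients from a whole class. The logit from a noise query to the signal collects them from one sample, so it is slow.

### 5.2 The noise rows

When $r\ll M$, the signal contributes only $V_1/M\ll V_2$ to $\bar V$. The logit of token 2 therefore rises even if $V_1\gg V_2$. Token 2 captures the noise rows at time $\tau\asymp1$. By then the signal logit has moved by about $sr/c$. So the signal wins these rows only if $r\gg\min\{M,c/s\}$, which gives $N_2$.

### 5.3 The signal row

After this capture, $V_2\asymp M\tau$ and $V_1\asymp r(1+\tau/M)$. Token 2 would capture the signal row at time $\tau_*\asymp1+(sM)^{-1/2}$. Up to that time, the signal logit moves by about
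$$sr\int_0^{\tau_*}V_1\,d\tau\asymp r^2\Big(s+\sqrt{s/M}+M^{-2}\Big).$$
These three terms give the three branches of $N_1$. If their sum is small, the signal loses its last row and $V_1$ stops growing. If it is large, the signal keeps that row, and $V_1$ grows linearly.

## 6 Conclusion

We determined how the benign overfitting threshold of a two-layer Transformer depends on sequence length. It grows from $\mathrm{SNR}^{-2}$ to $\mathrm{SNR}^{-3}$, and it separates from the threshold for selecting the signal in every row. We do not treat the windows $N\asymp N_1$ and $N\asymp N_2$. The lower bound concerns small-step gradient descent with a wide attention head, and it uses the strong noise token of the data model.

# Appendix

## A Basic Calculation

### A.1 Notations

Divide the tokens by $\sigma_p\sqrt d$, multiply the three weight matrices by it, and multiply $\eta$ by its square. This leaves the predictions along the trajectory unchanged, so we assume $\sigma_p^2d=1$.

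With $s=\mathrm{SNR}^2$, $c=C_p^2$ and $r=Ns/c$, put
$$(\nu_1,\dots,\nu_M)=(s,c,1,\dots,1),\quad R_1=\min\{M,(M/s)^{1/4},s^{-1/2}\},\quad R_2=\min\{M,c/s\}.$$
Then $N/N_k=r/R_k$ and $\log d\le R_1\le R_2$. We consider three regimes:

- **Regime I:** $r=o(R_1)$.
- **Regime II:** $r=\omega(R_1)$ and $r=o(R_2)$.
- **Regime III:** $r=\omega(R_2)$.

Define a value scale, a time step and a time horizon by
$$\gamma=\|w_O\|\sqrt{\frac M{2\beta}},\qquad h=\frac{\eta c\|w_O\|^2}{NM\gamma},\qquad H=\frac{10\log(1/\epsilon)}\gamma.$$
Condition 4.1 gives $\gamma\le P^{-14}$, $P^{14}\le H\le d^{O(1)}$ and $hH\le P^{-3}$.

We write $\Delta F=F^{(t+1)}-F^{(t)}$, and $\sum_t$ denotes a sum over all previous steps. Let $S_y=\{n:y_n=y\}$ and $v=W_Vw_O$. Set
$$V_{nj}=y_nx_{nj}^\top v/\gamma,\qquad \bar V_{ni}=\sum_ja_{nij}V_{nj}.$$
The margin of sample $n$ is then $y_nf(X_n)=\frac\gamma M\sum_i\bar V_{ni}$.

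### A.2 Update Rules

Define the following quantities, all starting from zero:
$$\Delta\tau_n=-h\,\ell'(y_nf(X_n)),\qquad \Delta p_{nj}=\sum_ia_{nij}\,\Delta\tau_n,\qquad \Delta u_{nij}=Ma_{nij}(V_{nj}-\bar V_{ni})\,\Delta\tau_n.$$
They satisfy $0<\Delta\tau_n\le h$, $\sum_jp_{nj}=M\tau_n$ and $\sum_ju_{nij}=0$. The chain rule gives the exact formulas
$$v=\frac\gamma c\sum_{n,j}y_np_{nj}x_{nj},\qquad \Delta W_Q=\frac{GW_K}{2\beta},\qquad \Delta W_K=\frac{G^\top W_Q}{2\beta},\tag{1}$$
where $G=\frac1c\sum_{n,i,j}\Delta u_{nij}\,x_{ni}x_{nj}^\top$.

We will show that the attention logits are close to
$$\zeta_{nij}=\frac{\nu_i\nu_j}c\,u_{nij}\quad\text{for }(i,j)\ne(1,1),\qquad \zeta_{n11}=\frac{s^2}c\sum_{m\in S_{y_n}}u_{m11}.\tag{2}$$

Let $\tau=\frac1N\sum_n\tau_n$ and $\Gamma=\sum_t\sum_{n,i,j}|\Delta u_{nij}|$. Call a step *controlled* if
$$\tau\le2H,\qquad \max_n\tau_n\le2\min_n\tau_n,\qquad \Gamma\le P^8.$$
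Call it *early* if $\tau\le P^4$, and *late* otherwise.

## B Concentration Inequalities

Adjoin one independent test sample to the training samples. Let $\Pi$ project onto the span of all their tokens, and put $Q=\Pi W_Q$ and $K=\Pi W_K$.

**Lemma B.1.** The following event $\mathcal E$ has probability $1-d^{-\omega(1)}$.

1. $|S_\pm|=(\frac12+o(1))N$.
2. The Gram matrix of the noise tokens differs entrywise by at most $c\log d/\sqrt d$ from the diagonal matrix with entries $\nu_j$.
3. At initialization, $QQ^\top-\beta\Pi$, $KK^\top-\beta\Pi$ and $QK^\top$ have norm at most $P$, and all logits are $o(1)$.

*Proof.* Item 1 follows from Hoeffding's inequality with deviation $N\log^{-1/4}d$. Item 2 follows from Bernstein's inequality and a union bound.

For item 3, condition on the tokens. The singular values of a standard Gaussian $k\times d_h$ matrix lie within $\sqrt k+\log d$ of $\sqrt{d_h}$, except with probability $2e^{-(\log d)^2/2}$. Taking $k=\operatorname{rank}\Pi\le(N+1)M$ and using $\beta\le\sqrt{d_h}$ gives the first two bounds.

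For fixed unit vectors $e,e'$, Bernstein's inequality gives, with probability $1-d^{-\omega(1)}$,
$$|e^\top W_QW_K^\top e'|\le\beta\log d/\sqrt{d_h}\le c^{-1}\log^{-1/2}d.$$
Apply this to the normalized tokens and to an orthonormal basis of their span. ∎

By Markov's inequality, with probability $1-d^{-\omega(1)}$ over the training data and initialization, $\mathcal E$ has conditional probability $1-d^{-\omega(1)}$. We fix such training data and initialization.

**Lemma B.2 (Reduced Dynamics).** Suppose all steps up to $t$ are controlled. On $\mathcal E$, the following hold at these steps.

1. The values satisfy
$$V_{n1}=\frac sc\sum_{m\in S_{y_n}}p_{m1},\qquad \Big|V_{nj}-\frac{\nu_j}cp_{nj}\Big|\le P^{-10}\tau\quad(j\ge2).$$
In particular, $V_{n1}$ is nonnegative and nondecreasing, $|V_{nj}|\le P\tau$ for all $j$, and $\sum_{j\ge2}|V_{nj}|\le3M\tau$.
2. Each training logit equals $\zeta_{nij}+o(1)$, and $\Delta\zeta_{nij}=o(1)$.
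3. At early steps, $\Delta\tau_n=(\frac12+o(1))h$.
4. All logits in the noise rows of the test sample are $o(1)$, and its noise tokens satisfy $|x_j^\top v|\le\gamma P^{-10}\tau$. Also, $\|QK^\top\|\lesssim P^8$.

*Proof.* Insert Lemma B.1(2) into the formula for $v$ in (1). For a noise token $x$, the resulting error in $x^\top v/\gamma$ is at most $NM\tau\log d/\sqrt d\le P^{-10}\tau$. For a signal token there is no error. This proves all the statements about values.

At early steps the margins are at most $\gamma P^5=o(1)$ in absolute value, which gives item 3. Also $|\Delta u_{nij}|\le4MPhH\le4M/P^2$, so $|\Delta\zeta_{nij}|\le4/P$.

Next, $G=\Pi G\Pi$ and $\sum_t\|G\|\le2\Gamma$. By (1),
$$\max\{\|Q\|,\|K\|\}\le\sqrt{2\beta}\,e^{\Gamma/\beta}\le2\sqrt\beta.$$
So $Q$ and $K$ each move by $O(\Gamma/\sqrt\beta)$, and $QQ^\top$ and $KK^\top$ stay within $O(P^8)$ of $\beta\Pi$. Therefore
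$$\Delta(QK^\top)=\frac{GKK^\top+QQ^\top G}{2\beta}+\frac{GKQ^\top G}{4\beta^2}=G+O\Big(\frac{P^8\|G\|}\beta\Big).$$
Summing gives $QK^\top=(QK^\top)^{(0)}+\sum_tG+O(P^{-14})$, which has norm $O(P^8)$.

Finally, evaluate $\sum_tG$ on a pair of tokens. Replacing the Gram matrix of the noise tokens by its diagonal approximation costs $O(c\Gamma\log d/\sqrt d)=o(1)$. What remains is (2) for a training pair, and zero when the query is a test noise token. ∎

**Conventions.** In Sections C–E we work on an arbitrary initial segment of controlled steps. All estimates are uniform in the segment, the sample and the row. Section F shows that control persists until $T$.

When a row $(n,i)$ is fixed, we drop these indices and write $Z=\sum_je^{\zeta_j}$. Then $a_j=(1+o(1))e^{\zeta_j}/Z$, and for $(i,j)\ne(1,1)$,
$$\Delta(-e^{-\zeta_j})=(1+o(1))\frac{\nu_i\nu_j}c\cdot\frac MZ(V_j-\bar V)\,\Delta\tau_n.\tag{3}$$

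Let $\psi(\zeta)=1-e^{-\zeta}+(e^\zeta-1)/M^2$. Direct calculation shows that
$$\sum_{j\ne k}e^{\zeta_j}\asymp M\ \Longrightarrow\ Ma_k(1-a_k)\asymp\frac1{\psi'(\zeta_k)},\tag{4}$$
$$\psi(\zeta)\ge2\ \Longrightarrow\ e^\zeta\ge\tfrac12M^2\psi(\zeta).\tag{5}$$

We have $\tau_n\asymp\tau$, with $\tau_n=(1+o(1))\tau$ at early steps, and $\Delta\tau_n\le P^{-3}$. We can therefore compare sums with integrals in $\tau_n$. In particular, let $1/P\le b\le P^2$ and $\tau\ge1.5b$. Over the steps since the mean time $\tau$ first reached $b$, we have $\sum\Delta\tau_n\gtrsim\tau$ and $\sum\tau\Delta\tau_n\gtrsim\tau^2$.

Our goal in each regime is to find, for every row, a *winner*. This is a token $k$ such that
$$1-a_k\lesssim P^2/\tau^2\qquad\text{whenever }\tau\ge P^2.\tag{6}$$

## C Capture by the Strong Noise Token

In this section $r=o(R_2)$, which covers Regimes I and II. Call a row *regular* if
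$$\zeta_2\ge0,\qquad \zeta_j\le1\ \ (j\ne2),\qquad \sum_{j\ge3}e^{\zeta_j}\ge M/2.$$
In a regular row,
$$a_2\ge\frac{1-o(1)}{eM},\qquad a_j\le\frac{6(1-a_2)}M\quad(j\ne2).\tag{7}$$
We also use the following condition on the values:
$$V_2\ge0.33\,\tau_n,\qquad |V_j|\le V_2/4\ \ (j\ge3),\qquad 0\le V_1\le7r\tau.\tag{8}$$
Put $I_n=\sum_tV_{n2}\Delta\tau_n$.

**Lemma C.1 (One Row).** Suppose row $(n,i)$ is regular and (8) holds at all steps before $t$. Then at step $t$,
$$\psi(\zeta_2)\asymp\nu_iI_n,\qquad \nu_iu_1\lesssim r.$$
Moreover, all the regularity conditions hold at step $t$, except possibly $\zeta_1\le1$.

*Proof.* Consider a step before $t$. By (7), (8) and $r=o(M)$, we have $a_1V_1=o(1)(1-a_2)V_2$. Hence
$$V_2-\bar V=(1-a_2)V_2-a_1V_1-\sum_{j\ge3}a_jV_j\asymp(1-a_2)V_2.$$
Also $\bar V\ge a_2V_2-P^{-10}\tau\ge0$. Thus $0\le\bar V\le V_2$, and
$$\Delta\zeta_2\asymp\nu_iMa_2(1-a_2)V_2\,\Delta\tau_n\ge0.$$
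By (4), $\Delta\psi(\zeta_2)\asymp\nu_iV_2\Delta\tau_n$, which proves the first claim. Since $\nu_iI_n\le d^{O(1)}$, it also gives $0\le\zeta_2\lesssim\log d=o(M)$.

For $j\ge3$ we have $V_j\le V_2$. So (3) gives $\Delta(-e^{-\zeta_j})\le\frac2c\Delta(-e^{-\zeta_2})$. Summing yields $1-e^{-\zeta_j}\le2/c$, and hence $\zeta_j\le1$.

Using $\bar V\ge0$, (7) and $V_1\lesssim rV_2$, we get
$$\nu_i\Delta u_1\lesssim\nu_i(1-a_2)\,rV_2\,\Delta\tau_n\lesssim\frac{r\,\Delta\zeta_2}{Ma_2}\lesssim r\Big(e^{-\zeta_2}+\frac1M\Big)\Delta\zeta_2.$$
Summing gives $\nu_iu_1\lesssim r(1+\zeta_2/M)\lesssim r$.

Finally, $\sum_ju_j=0$ implies
$$\sum_{j\ge3}\zeta_j=-\frac{\nu_iu_1+\zeta_2}c\ge-o(M).$$
By Jensen's inequality, $\sum_{j\ge3}e^{\zeta_j}\ge(1-o(1))M$. ∎

**Lemma C.2 (The Noise Rows).** At every step, all noise rows are regular and (8) holds. There is a constant $C_0$ such that:

1. For $\tau\ge C_0$, we have $V_{n2}\gtrsim M\tau$ and $I_n\gtrsim M\tau^2$. Token 2 wins every noise row.
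2. $V_{n1}\lesssim r\big(1+\max_m\sum_ta_{m11}\Delta\tau_m\big)$.
3. $V_{n1}\gtrsim r\min\{\tau,1\}$. For $\tau\le0.1$, we have $|V_{nj}|\lesssim\tau$ for all $j\ge2$.

*Proof.* All rows are regular at step 0. Suppose the noise rows have been regular so far. Bounding the entries of the signal row by 1, (7) gives $\sum_ia_{ni2}\ge1/3$ and $\sum_ia_{nij}\le7$ for $j\ne2$. Since $c\ge100$, Lemma B.2(1) yields (8), with $|V_j|\le0.08\tau_n$ for $j\ge3$.

Lemma C.1 now applies. In a noise row it gives $\zeta_1=\frac sc\nu_iu_1\lesssim sr/c=o(1)$. This closes the induction.

For item 1, (8) gives $I_n\gtrsim\tau^2$ when $\tau\ge1$. By Lemma C.1 there is a constant $C$ such that $\psi(\zeta_2)\ge2$ in all noise rows when $\tau\ge C$. By (5), these rows then have $a_2\ge1/2$.

It follows that $V_2\gtrsim M\tau$ for $\tau\ge2C$, and that $I_n\gtrsim M\tau^2$ for $\tau\ge C_0:=3C$. Applying (5) again gives
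$$a_{nij}\lesssim e^{-\zeta_{ni2}}\lesssim\frac1{M^3\tau^2}\qquad(i\ge2,\ j\ne2,\ \tau\ge C_0).$$
This proves item 1. Together with (7), it shows that the noise rows contribute $O(1)$ to $p_{n1}$ in total, which proves item 2.

For item 3, we show by induction that $|\zeta_1|\le1$ and $\zeta_2\le1$ in all rows $i\ge3$ while $\tau\le0.1$. As long as this holds, these rows have $a_1,a_2\le6/M$, so $V_2\le9\tau_n$. Since $0\le\bar V\le V_2$ and $V_1\ge0$, both $\Delta\zeta_2$ and $-\Delta\zeta_1$ are at most $54\tau_n\Delta\tau_n$. These increments sum to at most $27\tau_n^2<1$, which closes the induction.

During this period the rows $i\ge3$ have $a_1\gtrsim1/M$, so $V_1\gtrsim r\tau$. Afterwards we use that $V_1$ is nondecreasing. ∎

## D Benign Overfitting

### D.1 Regime III

**Lemma D.1.** In Regime III, token 1 wins every row.

*Proof.* We show by induction that in all rows
$$a_1\ge\frac1{2M},\qquad a_j\le\frac2M\quad(j\ge2).\tag{9}$$
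Suppose this has held so far. Then $V_1\gtrsim r\tau$ and $|V_j|\lesssim\tau$ for $j\ge2$. Since $r\to\infty$,
$$V_1-\bar V=(1+o(1))(1-a_1)V_1\ge0.$$
Every term in the sum defining $\zeta_{n11}$ in (2) is therefore nondecreasing. So in every row, including the signal row,
$$\Delta\zeta_1\gtrsim\frac{\nu_is}c\,Ma_1(1-a_1)V_1\,\Delta\tau_n.\tag{10}$$

For $j\ge2$, equation (3) becomes
$$\Delta e^{-\zeta_j}=(1+o(1))\frac{\nu_i\nu_j}c\cdot\frac MZ\big(a_1V_1+O(\tau)\big)\Delta\tau_n.$$
The term $O(\tau)$ is $o(1)\,a_1V_1$ if $a_1\ge1/2$. The same is true if $R_2=M$, because then $r/M\to\infty$.

At the remaining steps, $a_1<1/2$ and $R_2=c/s$. There (10) gives
$$\nu_i\frac MZ\,\tau\,\Delta\tau_n\lesssim\frac c{sr}\,\Delta(-e^{-\zeta_1}).$$
So at these steps the terms $O(\tau)$ contribute $O(c/(sr))=o(1)$ in total.

Define the nondecreasing quantity $\Phi=\frac{\nu_i}c\sum_t\frac MZa_1V_1\Delta\tau_n$. We have shown that
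$$e^{-\zeta_j}=(1+o(1))(1+\nu_j\Phi)\qquad(j\ge2).$$
Consequently,
$$e^{\zeta_j}\le\frac{1+o(1)}{1+\Phi}\quad(j\ge2),\qquad \sum_{j\ge2}e^{\zeta_j}=\frac{(1+o(1))M}{1+\Phi}.$$
Together with $\zeta_1\ge0$, this gives (9) at the next step.

Finally, let $U=e^{\zeta_1}(1+\Phi)/M$, so that $U=(1+o(1))\,a_1/(1-a_1)$. By (9) and (10),
$$\Delta U\ge U\Delta\zeta_1\gtrsim\frac{s^2}c\,Ma_1^2V_1\,\Delta\tau_n\gtrsim P^{-2}\tau\,\Delta\tau_n.$$
Summing proves (6). ∎

### D.2 Regime II

**Lemma D.2.** In Regime II, token 1 wins every signal row, and $V_{n1}\asymp r\tau$ at late steps.

*Proof.* Put $\kappa=sr^2$. Since $r=o(M)$ and $r=\omega(R_1)$,
$$\max\{sr^2,\ sr^4/M\}\to\infty,\qquad\text{and hence}\qquad sr^3\to\infty.\tag{11}$$
Fix a class $y$. Its samples share the value $V_1$ and the signal-row logit $\zeta_1$.

If $|\zeta_j|\le1$ for all $j\ge2$ in a signal row, then $a_j\asymp(1-a_1)/M$ for these $j$. Lemma B.2(1) then gives $|\sum_{j\ge2}a_jV_j|\le C_1(1-a_1)\tau$ for an absolute constant $C_1$. We prove by induction that all signal rows of the class satisfy
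$$|\zeta_j|\le1\ \ (j\ge2),\qquad V_1\ge2C_1\tau.\tag{12}$$
Assume that (12) holds at all previous steps.

*The signal logit.* At those steps, $V_1-\bar V\asymp(1-a_1)V_1$. By (2) and (4),
$$\psi(\zeta_1)\asymp\frac{sr}{|S_y|}\sum_{n\in S_y}\sum_tV_1\,\Delta\tau_n.\tag{13}$$
By Lemma C.2(3), the right side is $\gtrsim\kappa\min\{\tau,\tau^2\}$ when $\tau\ge1/P$.

Set $\tau_*=C_2\max\{\kappa^{-1/2},\kappa^{-1}\}$ for a large constant $C_2$, and note that $1/P\le\tau_*\le P$. For $\tau\ge\tau_*$ we get $\psi(\zeta_1)\ge2$, and hence $a_1\ge1/2$ by (5).

*The signal value.* It follows that $V_1\gtrsim r\tau$ for $\tau\ge2\tau_*$. For $0<\tau\le2\tau_*$, Lemma C.2(3) and (11) give
$$V_1/\tau\gtrsim r\min\{1,1/\tau_*\}\gtrsim\min\{r,sr^3\}\to\infty.$$
This proves the second part of (12). For $\tau\ge3\tau_*$, equations (13) and (5) now give
$$1-a_1\lesssim Me^{-\zeta_1}\lesssim\frac1{M\kappa\tau^2}.\tag{14}$$

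*The noise logits.* For $j\ge2$,
$$|\Delta\zeta_j|\lesssim s(1-a_1)\max_k|V_k|\,\Delta\tau_n.$$
By Lemmas B.2(1) and C.2, $\max_k|V_k|\lesssim M\tau$ at all steps, and $\max_k|V_k|\lesssim r\tau$ when $\tau\le0.1$. We first bound the movement of $\zeta_j$ while $\tau\le3\tau_*$.

- If $3\tau_*\le0.1$, then $\tau_*\asymp\kappa^{-1/2}$. The movement is $\lesssim sr\tau_*^2\lesssim1/r=o(1)$.
- Otherwise $\kappa=O(1)$ and $\tau_*\lesssim1/\kappa$. The movement is $\lesssim sM/\kappa^2=M/(sr^4)$, which is $o(1)$ by (11).

By (14), the movement after time $3\tau_*$ is
$$\lesssim\frac s\kappa\sum_{\tau\ge3\tau_*}\frac{\Delta\tau_n}\tau\lesssim\frac{\log d}{r^2}=o(1),$$
because $r\ge R_1\ge\log d$. This closes the induction.

Equation (14) gives (6). The upper bound $V_1\lesssim r\tau$ is part of (8). ∎

## E Harmful Overfitting

**Lemma E.1.** In Regime I, token 2 wins every row, and $V_{n1}\le P$ at every step.

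*Proof.* Lemma C.2 handles the noise rows. We show by induction that all signal rows stay regular. By Lemma C.1, it suffices to keep $\zeta_{n11}\le1$.

Assume that they have been regular so far. Then $a_{n11}\le6/M$, and Lemma C.2(2) gives
$$V_1\lesssim r(1+\tau/M),\qquad \Delta u_{n11}\le6V_1\,\Delta\tau_n.$$

Set $\tau_*=C_3(1+(sM)^{-1/2})$ for a large constant $C_3\ge C_0$, and note that $\tau_*\le P$. For $\tau\ge\tau_*$, Lemmas C.1 and C.2(1) give $\psi(\zeta_2)\gtrsim sM\tau^2$ in each signal row, and so $\psi(\zeta_2)\ge2$. By (5),
$$a_j\lesssim\frac1{sM^3\tau^2}\quad(j\ne2),\qquad a_2\ge\frac12.\tag{15}$$
At these steps $\bar V\gtrsim M\tau$, whereas $V_1\le7r\tau=o(M\tau)$. Hence $\Delta u_{n11}\le0$.

Thus only steps with $\tau<\tau_*$ can increase $\zeta_{n11}$. By (2),
$$\zeta_{n11}\lesssim sr^2\Big(\tau_*+\frac{\tau_*^2}M\Big)\lesssim r^2\Big(s+\sqrt{\frac sM}+\frac1{M^2}\Big)\lesssim\Big(\frac r{R_1}\Big)^2=o(1).$$
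This closes the induction, and (15) gives (6).

Finally, since $sM\tau_*^2\ge1$,
$$\sum_ta_{n11}\Delta\tau_n\lesssim\frac{\tau_*}M+\frac1{sM^3\tau_*}\lesssim\frac{\tau_*}M.$$
Lemma C.2(2) gives $V_1\lesssim r(1+\tau_*/M)=o(M+\tau_*)$, so $V_1\le P$. ∎

## F Convergence and Population Loss

Put $\rho=1$ in Regimes I and II, and $\rho=r/2$ in Regime III.

**Lemma F.1 (Convergence of Training Loss).** In each regime, $T<\infty$ and all steps up to $T$ are controlled. Step $T$ is late, and at that step $\gamma\rho M\tau\asymp\log(1/\epsilon)$.

*Proof.* Suppose all steps up to $t$ are controlled. By Sections C–E, every row has a winner $k$. At late steps, (6) and $|V_{nj}|\le P\tau$ give
$$\bar V_{ni}=V_{nk}+O(1),\qquad \sum_t(1-a_{nik})\Delta\tau_n\lesssim P^2=o(\tau_n).$$

We first determine the margins at late steps. In Regimes I and II, these bounds give $V_{n2}=(1+o(1))M\tau_n$. The signal row contributes only $O(\gamma\tau)$ to the margin.

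In Regime III, margins within a class differ by $O(\gamma)$ at late steps. The function $\log(-\ell')$ is 1-Lipschitz. Together with Lemma B.2(3), this shows that the increments $\Delta\tau_n$ within a class always agree up to a factor $1+o(1)$. Hence $V_{n1}=(1+o(1))\frac r2M\tau_n$.

In all three regimes, therefore,
$$y_nf(X_n)=(1+o(1))\,\gamma\rho M\tau_n\qquad\text{at late steps}.\tag{16}$$

Now assume $\tau\le H$ at step $t$. We check that step $t+1$ is controlled. The bound $\tau\le2H$ is immediate.

If $t$ is early, the ratio bound on the $\tau_n$ follows from Lemma B.2(3). If $t$ is late, consider two samples $n,m$. When $\tau_n\le1.5\tau_m$, we have $\tau_n+h\le2\tau_m$. Otherwise (16) shows that sample $n$ has the larger margin. Then $\Delta\tau_n\le\Delta\tau_m$, and $\tau_n/\tau_m$ does not increase.

For $\Gamma$, we use
$$\sum_j|\Delta u_{nij}|\le M\sum_{j,j'}a_ja_{j'}|V_j-V_{j'}|\,\Delta\tau_n\le4M(1-a_k)P\tau\,\Delta\tau_n.$$
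Split the sum over steps at $\tau=P^2$ and apply (6). At step $t+1$ we obtain
$$\Gamma\lesssim NM^2P\,(P^4+P^2\log d)\lesssim P^7.$$
So step $t+1$ is controlled.

While $\tau\le H$, the margins are at most $\gamma PH$, so $\Delta\tau$ is bounded away from zero. There is thus a first step with $\tau>H$, and it is controlled. By (16), all margins at that step exceed $\log(1/\epsilon)$. Hence $T$ occurs no later.

At step $T$, some sample has loss at most $\epsilon\le1/2$, and so has margin at least $\frac12\log(1/\epsilon)$. Since margins are at most $\gamma P\tau$, both $T-1$ and $T$ are late. At step $T-1$, some margin is below $\log(1/\epsilon)$. The last claim now follows from (16). ∎

Since step $T$ is late, (6) shows that each row selects its winner. This proves all the statements about attention in Theorems 4.1 and 4.2.

For the test sample, put $\bar a_j=\frac1M\sum_ia_{ij}$, and let $V_1$ be the signal value of its class. On $\mathcal E$, Lemma B.2(4) shows that its noise rows have entries $(1+o(1))/M$. Thus $\bar a_j\asymp1/M$ for all $j$, and
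$$yf(X)=\gamma\big(\bar a_1V_1+O(P^{-10}\tau)\big).\tag{17}$$

**Proof of Theorem 4.1.** Consider step $T$. In Regime III, the proof of Lemma F.1 gives $\gamma V_1\asymp\log(1/\epsilon)$. In Regime II, Lemmas D.2 and F.1 give $\gamma V_1\asymp r\log(1/\epsilon)/M$.

In both regimes $V_1\gtrsim\tau$, so (17) yields $yf(X)\asymp\gamma V_1/M>0$ on $\mathcal E$. This gives the stated margins and $\mathrm{err}(T)=d^{-\omega(1)}$.

Since $|f(X)|\le\max_j|x_j^\top v|$ and $\|v\|\le d^{O(1)}$, the loss has second moment at most $d^{O(1)}$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $o(1)$ to $L_D(T)$. ∎

**Proof of Theorem 4.2.** At $t=0$ the test loss is $\log2$. At $t=1$, Lemma C.2(3) gives $V_1\gtrsim r\tau$. Since $r/M\ge1/P$, equation (17) shows that $\mathrm{err}(1)=o(1)$.

Fix $1\le t\le T$. Let $v_\perp=\Sigma v$, which is nonzero by (8), and let $e=v_\perp/\|v_\perp\|$. The vector $e$ lies in the span of the training noise tokens.

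Remove the $e$-component from each test noise token to obtain $X^0$. Let $\bar a_j^0$ be the average attention weights on $X^0$. Given $(X^0,y)$, the removed coordinates $x_j^\top e$ are independent $\mathcal N(0,\nu_j/d)$. Therefore
$$y\sum_{j\ge2}\bar a_j^0\,x_j^\top v=\varsigma g,\qquad \varsigma^2=\frac{\|v_\perp\|^2}d\sum_{j\ge2}\nu_j(\bar a_j^0)^2,$$
where $g\sim\mathcal N(0,1)$ is independent of $\varsigma$.

With probability $1-o(1)$, the event $\mathcal E$ holds and $|x_j^\top e|\le\sqrt{c/d}\,\log d$ for all $j$. Since $\|QK^\top\|\lesssim P^8$, removing these components changes each logit by $O(P^8c\log d/\sqrt d)=O(P^{-6})$. Thus
$$\bar a_j=(1+O(P^{-6}))\,\bar a_j^0,\qquad \varsigma\gtrsim\frac{\|v_\perp\|}{\sqrt{dM}}.$$
Using $0\le V_1\le P$ from Lemma E.1, we conclude that with probability $1-o(1)$,
$$|yf(X)-\varsigma g|\le\gamma P+\varsigma/P.\tag{18}$$

*Test loss.* Let $\tilde\ell=\min\{\ell,2\log2\}$. This function is bounded, nonincreasing and 1-Lipschitz, and it satisfies $\tilde\ell(z)+\tilde\ell(-z)\ge2\log2$. The laws of $g$ and $g+1/P$ are within $o(1)$ in total variation. By (18),
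$$L_D(t)\ge\mathbb E\,\tilde\ell\big(\varsigma(g+1/P)\big)-\gamma P-o(1)\ge\mathbb E\,\tilde\ell(\varsigma g)-o(1)\ge\log2-o(1).$$

*Test error.* At step $T$, Lemmas C.2(1) and F.1 give
$$\|v_\perp\|\ge\frac{\gamma V_{n2}}{\|x_{n2}\|}\gtrsim\frac{\log(1/\epsilon)}{\sqrt c}.$$
On the event used for (18), the hypothesis of item 3 therefore implies
$$\frac{\gamma P}\varsigma\lesssim\frac{PM\sqrt{cd}\,\|w_O\|}{\sqrt\beta\,\log(1/\epsilon)}\le\frac{M\sqrt c}P=o(1).$$
So $yf(X)/\varsigma=g+o(1)$ with probability $1-o(1)$, and $\mathrm{err}(T)=\frac12+o(1)$. ∎
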